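\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bV}{{\bf V}}
\newcommand{\bM}{{\bf M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Zeroth-order gradient descent as a sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

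\begin{document}
\maketitle

\begin{abstract}
When only the potential of a target distribution can be evaluated, $m$ parallel processors can estimate its gradient from $m$ random directional derivatives. The error of this estimator is usually regarded as an obstacle to sampling. We ask which distribution the resulting algorithms actually sample from, and find that, for rotation-invariant directions, the error acts as a heat bath. We prove two results for smooth and strongly log-concave targets in dimension $d$. First, the plug-in unadjusted Langevin algorithm samples from a tempered target, whose temperature solves an explicit scalar equation. For $m\le\sqrt d$ its stationary law can be at Wasserstein distance of order $\sqrt d$ from the target, while staying at bounded distance from the tempered target. This fails for coordinate directions. Second, the injected Gaussian noise can be removed altogether. We give a zeroth-order gradient descent with no injected noise, no Metropolis correction and no step size to tune, whose distance from the target after $O((d/m)\log d)$ parallel rounds tends to zero whenever $\log^2d\ll m\ll\sqrt d/\log d$. It moves along half of the sampled directions, and no other proportion preserves even a standard Gaussian.
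\end{abstract}

\noindent\textbf{Keywords:} Langevin algorithm; Log-concave distributions; Parallel computing; Tempering; Zeroth-order optimization

\section{Introduction}

In many Bayesian models the potential $U$ of the target $\pi\propto\exp(-U)$ is computed by a program that does not return derivatives. In optimization, the standard remedy is to measure the slope of $U$ along $m$ random directions and to assemble these measurements into an unbiased estimate of the gradient. The measurements can be taken simultaneously, so that $m$ processors minimize a well-conditioned function on $\R^d$ in about $d/m$ parallel rounds \citep{nesterov,kozak}.

\citet{pozza} examined whether this strategy carries over to sampling. For the unadjusted Langevin algorithm (ULA) with an estimated gradient, they proved that the chain reaches its own stationary distribution in about $d/m$ rounds. However, the available bounds on the bias \citep{roy} require a step size so small that the cost rises to $d^2/m$. They therefore proposed a different method, the random-slice sampler, which avoids the error of the estimator and needs about $d/\sqrt m$ rounds.

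This leaves a basic object unidentified. The plug-in chain converges quickly to some distribution, but to which one? We show that the answer is $\exp(-U/T)$, for a temperature $T$ that can be written down. The reason is geometric. If the directions are rotation-invariant, the error of the estimator is isotropic except along the gradient, and its size is proportional to $\|\nabla U\|$, which is almost constant under a high-dimensional target. The error is thus nearly interchangeable with the Gaussian noise that Langevin algorithms inject on purpose. It is then natural to ask whether that noise is needed at all, and we show that it is not.

\subsection{Contributions of the paper}

Section \ref{sec:2} sets out the assumptions. Section \ref{sec:3} proves that the stationary law of zeroth-order ULA is close to a tempered target, in Wasserstein distance and in Kullback--Leibler divergence (Theorem \ref{thm:temp}). The bounds cover all the step sizes for which \citet{pozza} established contraction, and involve no third derivatives. It follows that the bias with step size $\gamma$ has exact order $\gamma d^{3/2}/m$ for \emph{every} target in the class (Corollary \ref{cor:bias}), and that adjusting one scalar removes its leading term (Corollary \ref{cor:cal}). Coordinate directions do not have this property (Proposition \ref{prop:lower}).

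Section \ref{sec:4} contains our main result, Theorem \ref{thm:gd}: with a particular learning rate, which contains no unknown constant, zeroth-order gradient descent is itself an asymptotically exact sampler. Proposition \ref{prop:half} explains why it must move along exactly half of its directions. Appendix \ref{app:a} contains the proofs and Appendix \ref{app:b} two auxiliary lemmas.

\subsection{Previous work about gradient noise in sampling}

The bias of Langevin algorithms with noisy gradients has been bounded by \citet{dalalyan}, by \citet{roy} in the zeroth-order case, and to first order in the step size by \citet{paulin} and \citet{xiong}. These works measure the distance from $\pi$ or from the exact-gradient chain. By Corollary \ref{cor:bias}, no bound of this kind can be small beyond $\gamma\approx m/d^{3/2}$, whereas Theorem \ref{thm:temp} is informative up to $\gamma\approx m/d$ when $m\le\sqrt d$. For exact gradients, \citet{pedrotti} proved that the Wasserstein bias of ULA is $O(\gamma\sqrt d)$ without higher smoothness. The discretization term in Theorem \ref{thm:temp} matches their bound, and we borrow their idea of absorbing local errors into a corrector. Our Kullback--Leibler bound uses the shifted composition method of \citet{altschuler}.

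It is an old idea that gradient noise can replace part or all of the injected noise \citep{ahn,vollmer,mandt,das}. For mini-batch gradients it requires a matrix-valued correction or a quadratic model of the target. Closest to Section \ref{sec:4} is a recent preprint \citep{zosde}, in which zeroth-order stochastic gradient descent with noisy function values is approximated by a diffusion whose temperature is set by the observation noise. In our setting the evaluations are exact and the directions are the only source of randomness. \citet{song} showed that the stability of zeroth-order gradient descent is governed by the trace of the Hessian. The algorithm of Section \ref{sec:4} can be viewed as holding itself at that threshold.

A speed-up linear in $m$ is not in itself new. \citet{grazzi} obtain it for $m\lesssim\sqrt d$, with high accuracy, by applying Picard iterations to random-walk Metropolis under an additional condition on third derivatives. With unrestricted computation between queries, and for condition number $2$, the first-order sampler of \citet{openai} gives constant accuracy in $d^{1+o(1)}/m$ rounds. Our results instead identify the law produced by the simplest zeroth-order recursions. We are not aware of an earlier version of Theorem \ref{thm:temp} or Theorem \ref{thm:gd}.

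\section{Zeroth-order gradient estimators}\label{sec:2}

\subsection{The framework}

We adopt the cost model of \citet{pozza}: one \emph{parallel round} returns $m\le d$ directional derivatives of $U$, and the finite-difference error is neglected. Throughout, $d\ge3$ and the following condition holds.

\begin{assumption}\label{as:1}
$U$ is twice continuously differentiable and $\lambda\I_d\preceq\nabla^2U\preceq L\I_d$, with $\lambda>0$.
\end{assumption}

We write $\kappa=L/\lambda$ and denote by $x_*$ the minimizer of $U$. For $T>0$, let
\[
\pi_T\propto\exp(-U/T),\qquad G(T)^2=\int\|\nabla U\|^2\,d\pi_T ,
\]
so that $\pi=\pi_1$. The Wasserstein distance of order 2 is $W_2$, and $\kl(\mu\mid\mu')=\int\log(d\mu/d\mu')\,d\mu$. The symbol $C_\kappa$ denotes constants that depend only on $\kappa$.

\subsection{Isotropic estimators}

We consider estimators of the form $\bM\nabla U(x)$, where $\bM$ is a random $d\times d$ matrix with $\E\bM=\I_d$. We call $\bM$ \emph{isotropic} if $O\bM O^\top$ has the same law as $\bM$ for every orthogonal matrix $O$. In this case, for any unit vector $e$, we have in distribution
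\begin{equation}\label{eq:dec}
e-\bM e=\alpha e+\beta\Theta ,
\end{equation}
where $\beta\ge0$, the law of $(\alpha,\beta)$ does not depend on $e$, and $\Theta$ is an independent uniform unit vector in $e^\perp$. Set
\[
J=\alpha^2+\beta^2,\qquad v=\E J,\qquad c=1+v .
\]
Thus $v$ is the relative variance of the estimator.

\begin{assumption}\label{as:2}
$\bM$ is isotropic, $\E\bM=\I_d$ and, for some constant $K$,
\[
\E\alpha^2\le Kc/d,\qquad \var(J)\le Kc^3/d,\qquad \E J^3\le Kc^3 .
\]
\end{assumption}

\begin{lemma}\label{lem:ex}
Assumption \ref{as:2} holds with a universal $K$ in the following cases.
\begin{itemize}
\item[(i)] Uniform directions: $\bM=(d/m)\bV\bV^\top$, with $\bV$ uniform among the $d\times m$ matrices with orthonormal columns. Here $c=d/m$.
\item[(ii)] Gaussian directions: $\bM=m^{-1}\sum_{i\le m}z_iz_i^\top$, with independent $z_i\sim N_d(0,\I_d)$. Here $v=(d+1)/m$.
\end{itemize}
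\end{lemma}

Coordinate directions, for which the columns of $\bV$ in (i) are a random subset of the canonical basis, have the same variance as uniform ones. They are not isotropic when $m<d$.

\section{The stationary law of the plug-in Langevin algorithm}\label{sec:3}

\subsection{The effective temperature}

Let $Q$ be the transition kernel of
\begin{equation}\label{eq:ula}
X_{k+1}=X_k-\gamma\bM_k\nabla U(X_k)+\sqrt{2\gamma\theta}\,Z_k ,
\end{equation}
where the $\bM_k$ are copies of $\bM$, the $Z_k$ are standard Gaussian vectors, and all are independent. The choice $\theta=1$ gives the zeroth-order ULA of \citet{pozza} and \citet{roy}. We assume that
\begin{equation}\label{eq:range}
a:=\gamma Lc\le1,\qquad 1/2\le\theta\le1 .
\end{equation}
For uniform directions the first condition reads $\gamma\le m/(Ld)$, and the first claim below is then Proposition 1 of \citet{pozza}.

\begin{proposition}\label{prop:T}
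Under Assumptions \ref{as:1}--\ref{as:2} and \eqref{eq:range}, $Q$ contracts $W_2^2$ by the factor $1-\gamma\lambda$, and so has a unique stationary law $\mu_\gamma$ with finite second moment. Moreover, the equation
\begin{equation}\label{eq:T}
T=\theta+\frac{\gamma v}{2d}\,G(T)^2
\end{equation}
has a unique solution, which lies in $[\theta,2\theta]$.
\end{proposition}

The last term in \eqref{eq:T} is the heat supplied by the estimator when the chain is at temperature $T$.

\begin{theorem}\label{thm:temp}
Under Assumptions \ref{as:1}--\ref{as:2} and \eqref{eq:range}, let $T$ solve \eqref{eq:T} and set $\sE=a+\kappa\gamma^2L^2d$. Then
\begin{equation}\label{eq:main}
\lambda W_2^2(\mu_\gamma,\pi_T)\le C\sE,\qquad
\kl(\pi_T\mid\mu_\gamma)\le C\sE\log\frac{2}{\gamma\lambda},
\end{equation}
where $C$ depends only on $K$. Furthermore, for $n=\lceil1/(\gamma\lambda)\rceil$ and every $\mu$ with finite second moment,
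\begin{equation}\label{eq:finite}
\kl(\pi_T\mid\mu Q^n)\le C\lambda W_2^2(\mu,\pi_T)+C\sE\log\frac{2}{\gamma\lambda}.
\end{equation}
\end{theorem}

For example, fix $\lambda$ and $L$, and take uniform directions, $m\le\sqrt d$ and the largest step size $\gamma=m/(Ld)$. Then $\mu_\gamma$ is within $O(1)$ of $\pi_T$ in $W_2$, although the next result shows that its distance from $\pi$ has order $\sqrt d$. If the step size is reduced by any factor growing faster than $\log d$, the total variation distance between $\mu_\gamma$ and $\pi_T$ tends to zero.

\subsection{The exact order of the bias and its removal}

\begin{corollary}\label{cor:bias}
Take uniform directions and $\theta=1$. There is $C_\kappa$ such that, for every target satisfying Assumption \ref{as:1}, if $m\le d/C_\kappa$ and $C_\kappa m/d^2\le\gamma L\le m/d$, then
\[
\frac1{C_\kappa}\frac{\gamma Ld^{3/2}}{m}\le\sqrt\lambda\,W_2(\mu_\gamma,\pi)\le C_\kappa\frac{\gamma Ld^{3/2}}{m}.
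\]
\end{corollary}

The step size that gives a bounded bias therefore has order $m/d^{3/2}$, rather than $m/d^2$. Much larger steps are possible if $\theta$ is chosen so that $T=1$. The right value depends on $G(1)$, but it can be learned from pilot runs. Start with $\theta_0=1$. At stage $i$, run \eqref{eq:ula} with $\theta=\theta_i$ from a fixed point $x_0$, call $X^{(i)}$ the final state, compute $\nabla U(X^{(i)})$ in $\lceil d/m\rceil$ rounds, and set
\begin{equation}\label{eq:cal}
\theta_{i+1}=\max\Big\{\frac12,\ 1-\frac{\gamma v}{2d}\|\nabla U(X^{(i)})\|^2\Big\}.
\end{equation}

\begin{corollary}\label{cor:cal}
Take uniform directions, $\epsilon\in(0,1)$ and $\lambda\|x_0-x_*\|^2\le d$. The step size and the number and length of the stages can be chosen so that the output of the last stage is within $\epsilon$ of $\pi$ in total variation, and the total number of parallel rounds is at most
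\[
C_\kappa\Big(\frac{d}{m\epsilon^2}+\frac{\sqrt d}{\epsilon}\Big)\log^3\frac d\epsilon .
\]
\end{corollary}

For fixed $\kappa$ and $\epsilon$, and up to logarithms, this is smaller than the random-slice bound $d/\sqrt m$ whenever $1\ll m\ll d$.

\subsection{The role of isotropy}

\begin{proposition}\label{prop:lower}
Let $d$ be even and $U(x)=\frac12\sum_ih_ix_i^2$, with $h_i=1$ for $i\le d/2$ and $h_i=2$ otherwise. Let $\theta=1$ and $\gamma\le m/(2d)$. Then
\[
\inf_{T>0}W_2(\mu_\gamma,\pi_T)\ge
\begin{cases}
\gamma\sqrt d/14&\text{for uniform directions,}\\
\gamma d^{3/2}/(14m)&\text{for coordinate directions.}
\end{cases}
\]
\end{proposition}

The first bound shows that the term $\gamma^2d$ in Theorem \ref{thm:temp} cannot be improved. The second shows that, with coordinate directions, no choice of temperature reduces the order of the bias. The two kinds of directions have the same mean, variance and contraction bound, but coordinate directions heat each coordinate by a different amount.

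\section{A noise-free approach}\label{sec:4}

\subsection{The algorithm}

Setting $\theta=0$ in \eqref{eq:T} suggests that gradient descent alone runs at a temperature proportional to $\gamma\|\nabla U\|^2$. A learning rate inversely proportional to the squared norm of the gradient, as in the rule of \citet{polyak} with a constant numerator, should then hold the temperature fixed.

Let $m\ge4$ be even. At each iteration, draw a new matrix $\bV$ of $m$ uniform orthonormal directions, let $\bV_1$ consist of its first $m/2$ columns, and set
\begin{equation}\label{eq:gd}
\boxed{\ X_{k+1}=X_k-\frac{2(m-2)}{\|\bV^\top\nabla U(X_k)\|^2}\,\bV_1\bV_1^\top\nabla U(X_k).\ }
\end{equation}
All $m$ directional derivatives determine the learning rate, and half of them determine the direction of the move. An iteration costs one parallel round and requires no knowledge of $\lambda$ or $L$. Every move is along a descent direction, so $U$ can increase only by overshooting.

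To see the role of the constant, put $\gamma(x)=(m-2)/\|\nabla U(x)\|^2$. By \eqref{eq:step} below, a step from $x$ has mean $-\gamma(x)\nabla U(x)$ and mean squared length $2(d-2)\gamma(x)$. To leading order, these are the values for a Langevin step of size $\gamma(x)$ at unit temperature.

\subsection{A theoretical bound on the error}

We measure the error by the truncated Wasserstein distance
\[
\mathsf W(\mu,\mu')=\inf\E\min\{1,\sqrt\lambda\,\|X-Y\|\},
\]
where the infimum is over couplings of $X\sim\mu$ and $Y\sim\mu'$. There is no normalization by the dimension. Independent samples from $\pi$ are at distance of order at least $\sqrt{d/L}$ from each other, whereas $\mathsf W\to0$ requires the whole vector to be matched within $o(\lambda^{-1/2})$. The starting point is taken in
\[
\sK=\{x:\ d/(8\kappa)\le U(x)-U(x_*)\le2\kappa d\},
\]
which contains, for instance, every point at distance $\sqrt{d/L}$ from $x_*$.

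\begin{theorem}\label{thm:gd}
There is $C_\kappa$ such that the following holds under Assumption \ref{as:1}. Let $m$ be even, with $4\le m\le d$, and let $(X_k)$ follow \eqref{eq:gd} from a point of $\sK$. If $C_\kappa(d/m)\log d\le n\le\exp(m/C_\kappa)$, then
\[
\mathsf W\big(\law(X_n),\pi\big)\le C_\kappa\Big(\frac1{\sqrt m}+\frac m{\sqrt d}\Big)\log d .
\]
\end{theorem}

For fixed $\kappa$, the error vanishes uniformly over targets whenever $\log^2d\ll m\ll\sqrt d/\log d$, and the number of rounds has the same order in $d$ and $m$ as in optimization. For $m\approx d^{1/3}$ the error is $O(d^{-1/6}\log d)$.

The proof embeds the iterates in one path of the Langevin diffusion. The component of each step orthogonal to the gradient is produced exactly by stopping a Brownian motion on a sphere, as in \citet{muller}. The remaining component of the Brownian motion is imitated by the fluctuations of the learning rate. These have the right variance only because half of the directions are left out of the move.

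\begin{proposition}\label{prop:half}
Let $\pi=N_d(0,\I_d)$ and $X_0\sim\pi$, and run \eqref{eq:gd} with $\bV_1$ consisting of the first $m_1$ columns of $\bV$. Suppose that $d,m\to\infty$, $m=o(\sqrt d)$ and $m_1/m\to p\in(0,1]$. Then, for fixed $t>0$ and $n=\lfloor td/m\rfloor$,
\[
\frac{\|X_n\|^2-d}{\sqrt{2d}}\ \longrightarrow\ N\big(0,\ 2p+(1-2p)e^{-8pt}\big)
\]
in distribution. In particular, $\mathsf W(\law(X_n),\pi)$ stays bounded away from zero if $p\ne1/2$.
\end{proposition}

\begin{remark}[Scope]
Theorem \ref{thm:gd} is a high-dimensional statement. At fixed $d$, recursion \eqref{eq:gd} has no parameter that drives the bound to zero, and we do not prove a total variation bound for it. We have not optimized the dependence on $\kappa$, and we do not claim that the term $m^{-1/2}$, or the term $a$ in Theorem \ref{thm:temp}, has the best possible exponent.
\end{remark}

\appendix

\section{Proofs}\label{app:a}

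Notation introduced within a proof is local to it. We repeatedly use that, under Assumption \ref{as:1}, $D=x-y$ and $\Delta=\nabla U(x)-\nabla U(y)$ satisfy $\Delta=HD$ for a symmetric matrix $\lambda\I_d\preceq H\preceq L\I_d$. In particular,
\begin{equation}\label{eq:coco}
D^\top\Delta\ge\max\{\lambda\|D\|^2,\ \|\Delta\|^2/L\}.
\end{equation}
The Langevin diffusion at temperature $T$ is
\begin{equation}\label{eq:sde}
dY(s)=-\nabla U(Y(s))\,ds+\sqrt{2T}\,dW(s).
\end{equation}

\subsection{Proof of Lemma \ref{lem:ex}}
\begin{proof}
(i) Let $\chi=\|\bV^\top e\|^2$, which is $\mathrm{Beta}(m/2,(d-m)/2)$, or equal to one if $m=d$. With $c=d/m$ we have $\alpha=1-c\chi$ and $J=1+(c-2)c\chi$. The claims follow from $\E(c\chi)=1$, $\var(c\chi)\le2/m=2c/d$, $\E(c\chi)^3\le15$ and $|c-2|\le c$.

(ii) Conditioning on the variables $z_i^\top e$ gives $\alpha=1-S/m$ and $\beta^2=SS'/m^2$, with independent $S\sim\chi^2_m$ and $S'\sim\chi^2_{d-1}$. Hence $\E\alpha^2=2/m$, $v=(d+1)/m$, $\var(J)\le Cc^2/m$ and $\E J^3\le Cc^3$ for a universal $C$. It remains to note that $1/m\le c/d$.
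\end{proof}

\subsection{Proof of Proposition \ref{prop:T}}
\begin{proof}
Use the same $\bM$ and $Z$ for two copies of the chain. By \eqref{eq:coco} and $a\le1$,
\[
\E\|D-\gamma\bM\Delta\|^2=\|D\|^2-2\gamma D^\top\Delta+\gamma^2c\|\Delta\|^2\le(1-\gamma\lambda)\|D\|^2 .
\]
This computation also applies to coordinate directions. By Lemma \ref{lem:mom}, the function $\varphi(T)=\gamma vG(T)^2/(2d)$ is $(a/2)$-Lipschitz and satisfies $0\le\varphi(T)\le aT/2$. Thus $\theta+\varphi$ is a contraction of $[\theta,\infty)$, and its fixed point is at most $2\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:temp}}
\begin{proof}
Write $G=G(T)$ and $q=\gamma^2L^2d$. Recall that $1/2\le\theta\le T\le2$ and $G^2\le LTd$. Constants $C$ depend only on $K$.

\medskip\noindent\emph{Step 1: a diffusion observed at random times.}
Let $(\alpha_k,\beta_k)$ be independent copies of $(\alpha,\beta)$, let $J_k=\alpha_k^2+\beta_k^2$, and set
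\[
\sigma_k=\gamma G\sqrt{J_k/d},\qquad\tau_k=\frac{2\gamma\theta+\sigma_k^2}{2T},\qquad S_k=\sum_{j<k}\tau_j .
\]
Equation \eqref{eq:T} says exactly that $\E\tau_k=\gamma$. Assumption \ref{as:2} gives
\begin{equation}\label{eq:tau}
G^2\var(\tau_k)\le C\gamma a^3,\qquad\E\tau_k^3\le C\gamma^3 .
\end{equation}
Let $B_k,B_k'$ be further independent standard Brownian motions in $\R^d$, and define $W$ by
\[
\sqrt{2T}\{W(S_k+s\tau_k)-W(S_k)\}=\sqrt{2\gamma\theta}\,B_k(s)+\sigma_kB_k'(s),\qquad0\le s\le1 .
\]
Conditionally on the sequence $(\alpha_k,\beta_k)_k$, $W$ is a standard Brownian motion, so it is independent of that sequence. Take a pair $(X_0,Y(0))$ independent of all these variables, with $Y(0)\sim\pi_T$, and let $Y$ solve \eqref{eq:sde}. Then $Y_k=Y(S_k)$ has law $\pi_T$ for every $k$. Let $\sF_k$ be generated by $(X_0,Y(0))$ and $(\alpha_j,\beta_j,B_j,B_j')_{j<k}$.

Write $\nabla U(X_k)=r_ke_k$, with $r_k\ge0$ and $\|e_k\|=1$. Let $\Theta_k$ be the direction of the projection of $B_k'(1)$ on $e_k^\perp$. For $\sF_k$-measurable shifts $u_k$ to be chosen, define
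\[
X_{k+1}=X_k-\gamma\nabla U(X_k)+\gamma r_k(\alpha_ke_k+\beta_k\Theta_k)+\sqrt{2\gamma\theta}\,B_k(1)-u_k .
\]
By \eqref{eq:dec}, the law of $X_{k+1}+u_k$ given $\sF_k$ is $Q(X_k,\cdot)$. Subtracting the increment of $Y$, we get
\begin{equation}\label{eq:diff}
X_{k+1}-Y_{k+1}=X_k-Y_k-\gamma\{\nabla U(X_k)-\nabla U(Y_k)\}+\eta_k+\xi_k-u_k ,
\end{equation}
where $\xi_k=\int_{S_k}^{S_{k+1}}\{\nabla U(Y(s))-\nabla U(Y_k)\}\,ds$ and
\begin{align}
\eta_k={}&\gamma(r_k-G)(\alpha_ke_k+\beta_k\Theta_k)+\gamma G\big\{\alpha_ke_k+\beta_k\Theta_k-\sqrt{J_k/d}\,B_k'(1)\big\}\nonumber\\
&+(\tau_k-\gamma)\nabla U(Y_k).\label{eq:eta}
\end{align}
Note that $\E(\eta_k\mid\sF_k)=0$.

\medskip\noindent\emph{Step 2: a corrector for the local errors.}
Fix deterministic $h_k\in[\gamma L,1]$. Let $A_0=0$, $w_0=0$ and
\[
A_{k+1}=(1-h_k)A_k+\xi_k,\qquad w_{k+1}=(1-h_k)^2w_k+1 .
\]
Then $A_k$ is a linear combination of the $\xi_j$ whose squared coefficients sum to $w_k$. Apply Lemma \ref{lem:lz}(i) to each coordinate of $\nabla U$, conditionally on the times, and use \eqref{eq:tau}. This gives
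\begin{equation}\label{eq:A}
\E\|A_k\|^2\le C\gamma q\,w_k,\qquad w_k\le1/(\gamma L).
\end{equation}
Put $D_k=X_k-Y_k-A_k$ and $\Delta_k=\nabla U(X_k)-\nabla U(Y_k+A_k)$. Then \eqref{eq:diff} becomes
\begin{equation}\label{eq:D}
D_{k+1}=D_k-\gamma\Delta_k+b_k-u_k+\eta_k ,
\end{equation}
where $b_k=h_kA_k-\gamma\{\nabla U(Y_k+A_k)-\nabla U(Y_k)\}$ is $\sF_k$-measurable and $\|b_k\|\le h_k\|A_k\|$.

We bound the three terms of \eqref{eq:eta}. The first has second moment $\gamma^2v\,\E(r_k-G)^2$, and Lemma \ref{lem:mom}(ii) gives
\[
\|r_k-G\|_{L^2}\le\|\Delta_k\|_{L^2}+L\|A_k\|_{L^2}+\sqrt{2LT}.
\]
For the second, the length of the projection of $B_k'(1)$ on $e_k^\perp$ has second moment $d-1$ and variance at most one, hence mean at least $\sqrt{d-2}$. Given $\sF_k$ and $(\alpha_k,\beta_k)$, the expression in braces thus has second moment at most
\[
2J_k-2\beta_k\sqrt{J_k}\sqrt{1-2/d}\le2J_k-2\beta_k^2(1-2/d)\le2\alpha_k^2+4J_k/d .
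\]
So the second term has second moment at most $C\gamma a$. The third is controlled by \eqref{eq:tau}. Combining these bounds with \eqref{eq:A}, we obtain
\begin{equation}\label{eq:etab}
\E\|\eta_k\|^2\le\tfrac32\gamma^2v\,\E\|\Delta_k\|^2+C\gamma(a+q).
\end{equation}

\medskip\noindent\emph{Step 3: the Wasserstein bound.}
Take $X_0=Y_0$, $u_k=0$ and $h_k=\gamma L$. By \eqref{eq:D}, \eqref{eq:etab} and $\|b_k-\gamma\Delta_k\|^2\le\frac32\gamma^2\|\Delta_k\|^2+3\|b_k\|^2$,
\[
\E\|D_{k+1}\|^2\le\E\Big[\|D_k\|^2-2\gamma D_k^\top\Delta_k+\tfrac32\gamma^2c\|\Delta_k\|^2+2\|D_k\|\|b_k\|+3\|b_k\|^2\Big]+C\gamma(a+q).
\]
By \eqref{eq:coco} and $a\le1$, the two terms containing $\Delta_k$ sum to at most $-\gamma\lambda\|D_k\|^2/2$. Also $2\|D_k\|\|b_k\|\le\gamma\lambda\|D_k\|^2/4+4\|b_k\|^2/(\gamma\lambda)$, and $\E\|b_k\|^2\le C\gamma^2Lq$ by \eqref{eq:A}. Hence
\[
\E\|D_{k+1}\|^2\le(1-\gamma\lambda/4)\,\E\|D_k\|^2+C\gamma\sE .
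\]
Since $D_0=0$, this and \eqref{eq:A} give $\lambda\E\|X_k-Y_k\|^2\le C\sE$ for all $k$. Letting $k\to\infty$ proves the first bound in \eqref{eq:main}.

\medskip\noindent\emph{Step 4: the Kullback--Leibler bound.}
Now let $(X_0,Y_0)$ be an optimal coupling of $\mu$ and $\pi_T$, with cost $d_0=W_2^2(\mu,\pi_T)$. For $0\le k<n$, set
\[
j_k=n+7-k\ge8,\qquad h_k=\max\{\gamma L,1/j_k\},\qquad u_k=b_k+(D_k-\gamma\Delta_k)/j_k .
\]
Because $(1-1/j)^2(j+1)+1\le j$, induction gives $w_k\le j_k+1$, and therefore $w_k\le2/h_k$. Recursion \eqref{eq:D} now reads $D_{k+1}=(1-1/j_k)(D_k-\gamma\Delta_k)+\eta_k$. By \eqref{eq:coco},
\[
\|D_k-\gamma\Delta_k\|^2\le\|D_k\|^2-2\gamma^2v\|\Delta_k\|^2 .
\]
As $(1-1/j_k)^2\ge3/4$, the last term cancels the first term of \eqref{eq:etab}. Thus $\E\|D_{k+1}\|^2\le(1-1/j_k)^2\E\|D_k\|^2+C\gamma(a+q)$, and the same induction yields
\[
\E\|D_k\|^2\le(j_k/j_0)^2d_0+Cj_k\gamma(a+q).
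\]
Using $\sum_kh_k\le2\kappa+\log(n+7)$, we deduce that
\begin{equation}\label{eq:cost}
\sum_{k<n}\E\|u_k\|^2+\E\|X_{n-1}-Y_{n-1}\|^2+\E\|\eta_{n-1}\|^2\le\frac{Cd_0}n+C\gamma\sE\log(n+7).
\end{equation}

We compare $(X_0,\dots,X_{n-1},Y_n)$ with a Markov chain with kernel $Q$ started from $\mu$. By data processing, the chain rule and convexity of the divergence,
\[
\kl(\pi_T\mid\mu Q^n)\le\sum_{k=0}^{n-2}\E\,\kl\big(\law(X_{k+1}\mid\sF_k)\mid Q(X_k,\cdot)\big)+\E\,\kl\big(\law(Y_n\mid\sF_{n-1})\mid Q(X_{n-1},\cdot)\big).
\]
By joint convexity, we may bound each term after conditioning also on $(\alpha_k,\beta_k,B_k')$. The law $Q(X_k,\cdot)$ is then replaced by a Gaussian with covariance $2\gamma\theta\I_d$ and some mean $M_k$. The terms with $k\le n-2$ are therefore at most $\E\|u_k\|^2/(4\gamma\theta)$. For $k=n-1$, \eqref{eq:diff} gives $Y_n=M_k+\sqrt{2\gamma\theta}B_k(1)-\int_0^1F_s\,ds$, where
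\[
F_s=X_k-Y_k-\gamma\{\nabla U(X_k)-\nabla U(Y_k)\}+\eta_k+\tau_k\{\nabla U(Y(S_k+s\tau_k))-\nabla U(Y_k)\}.
\]
Under the conditioning, $F$ is adapted to $B_k$. A standard Brownian motion with an adapted drift $F$ has divergence at most $\frac12\E\int\|F_s\|^2ds$ from Wiener measure \citep{lehec}. So the last term is at most $\E\int_0^1\|F_s\|^2ds/(4\gamma\theta)$. By Lemma \ref{lem:lz}(ii) and \eqref{eq:tau},
\[
\E\|F_s\|^2\le3\E\|X_k-Y_k\|^2+3\E\|\eta_k\|^2+C\gamma q .
\]
Now \eqref{eq:cost} and $n\gamma\ge1/\lambda$ prove \eqref{eq:finite}. Taking $\mu=\mu_\gamma$ gives the second bound in \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:bias}}
\begin{proof}
We may assume $x_*=0$ and $m\le d/2$, so that $v\ge c/2$. By \eqref{eq:T} and Lemma \ref{lem:mom}(i), $a/(4\kappa)\le T-1\le a$. Lemma \ref{lem:mom}(iii) gives $\sqrt\lambda W_2(\pi_T,\pi)\le a\sqrt d$. Conversely, for an optimal coupling of $X\sim\pi_T$ and $Y\sim\pi$, Lemma \ref{lem:mom}(i) gives
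\[
(T-1)d=\E\big[(X-Y)^\top\nabla U(X)+Y^\top\{\nabla U(X)-\nabla U(Y)\}\big]\le\big(\sqrt{2Ld}+L\sqrt{d/\lambda}\big)W_2(\pi_T,\pi).
\]
Hence $\sqrt\lambda W_2(\pi_T,\pi)$ has order $a\sqrt d=\gamma Ld^{3/2}/m$, with constants depending only on $\kappa$. By Theorem \ref{thm:temp},
\[
\sqrt\lambda W_2(\mu_\gamma,\pi_T)\le Ca\sqrt d\,\big\{(ad)^{-1/2}+\sqrt\kappa\,m/d\big\}.
\]
The hypotheses make the factor in braces as small as required, and the triangle inequality concludes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cal}}
\begin{proof}
Let $\ell=\log(d/\epsilon)$ and $\gamma L=c_0\min\{\epsilon^2m/d,\epsilon/\sqrt d\}/\ell$, where $c_0\le1/2$ is a small constant depending on $\kappa$. Give each stage $\lceil C_\kappa\ell/(\gamma\lambda)\rceil$ iterations, and let $T_i$ solve \eqref{eq:T} with $\theta=\theta_i$. By Proposition \ref{prop:T}, Theorem \ref{thm:temp} and Pinsker's inequality, the law of $X^{(i)}$ given $\theta_i$ is within $\lambda^{-1/2}$ of $\pi_{T_i}$ in $W_2$, and within $\epsilon/2$ in total variation. The first fact and Lemma \ref{lem:mom} imply
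\[
\E\big|\|\nabla U(X^{(i)})\|^2-G(T_i)^2\big|\le C_\kappa L\sqrt d .
\]
The function $\varphi$ in the proof of Proposition \ref{prop:T} is now $1/4$-Lipschitz. With $\theta_*=1-\varphi(1)\in[3/4,1]$, this gives $|T_i-1|\le\frac43|\theta_i-\theta_*|$. Then \eqref{eq:cal} yields
\[
\E|\theta_{i+1}-\theta_*|\le\tfrac13\E|\theta_i-\theta_*|+C_\kappa a/\sqrt d .
\]
The logarithmic Sobolev inequality for $\pi$ gives $\kl(\pi_T\mid\pi)\le(1-1/T)^2G(T)^2/(2\lambda)\le\kappa d(T-1)^2$ for $T\ge1/2$. So the total variation error of stage $i$ is at most $\epsilon/2+C_\kappa(3^{-i}\sqrt d+a)$. This is at most $\epsilon$ when $c_0$ is small and $i=\lceil C_\kappa\ell\rceil$. Counting the rounds gives the stated bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
For uniform directions, $\E\alpha^2=2v/(d+2)$, and $\rho=\E\beta^2/(d-1)$ satisfies $\rho\le\E\alpha^2$. By \eqref{eq:dec}, $\E(\bM g)_i^2=\omega g_i^2+\rho\|g\|^2$ for $g\in\R^d$, where $\omega=1+\E\alpha^2-\rho\in[1,c]$. For coordinate directions the same identity holds with $\omega=d/m$ and $\rho=0$. Stationarity of the second moments of $X\sim\mu_\gamma$ gives
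\[
h_i\E X_i^2=\frac{1+\gamma\rho\,\E\|\nabla U(X)\|^2/2}{1-sh_i},\qquad s=\frac{\gamma\omega}2\le\frac14 .
\]
Let $f_1(x)=(\sum_{i\le d/2}x_i^2)^{1/2}$ and $f_2(x)=(2\sum_{i>d/2}x_i^2)^{1/2}$. These functions have equal norms in $L^2(\pi_T)$ for every $T$. Their norms in $L^2(\mu_\gamma)$ differ by at least
\[
\sqrt{d/2}\,\{(1-2s)^{-1/2}-(1-s)^{-1/2}\}\ge s\sqrt{d/8}.
\]
Their Lipschitz constants are $1$ and $\sqrt2$, so $(1+\sqrt2)W_2(\mu_\gamma,\pi_T)\ge s\sqrt{d/8}$. Hence $W_2(\mu_\gamma,\pi_T)\ge\gamma\omega\sqrt d/14$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}
\begin{proof}
Recursion \eqref{eq:gd} commutes with translations and dilations, so we assume $\lambda=1$, $x_*=0$ and $U(0)=0$. Constants $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\kappa$. Put
\[
\delta=2(m-2),\qquad G=G(1),\qquad\ell=\log d,\qquad\psi=m^{-1/2}+md^{-1/2}\ge d^{-1/6}.
\]
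Since $\mathsf W\le1$, we may assume that $\ell\psi$ is smaller than any prescribed constant depending on $\kappa$. Then $\ell^2\le m\le\sqrt d$, and $m$ and $d$ are as large as needed.

\medskip\noindent\emph{Step 1: the law of one iteration.}
At a point where $\nabla U=re$ with $r>0$ and $\|e\|=1$, let $\chi=\|\bV^\top e\|^2$ and $b=\|\bV_1^\top e\|^2/\chi$. We can write $\chi=\Lambda/(\Lambda+\Lambda')$, where $\Lambda\sim\chi^2_m$, $\Lambda'\sim\chi^2_{d-m}$ and $b\sim\mathrm{Beta}(m/4,m/4)$ are independent. Set $\rho=(m-2)/(d\chi)$, so that $\E\rho=1-2/d$. By rotation invariance, the increment in \eqref{eq:gd} is
\begin{equation}\label{eq:step}
\frac\delta r\Big\{-be+\sqrt{b(1/\chi-b)}\,\Theta\Big\},\qquad\text{with squared length}\quad\frac{2\delta b\,d\rho}{r^2},
\end{equation}
where $\Theta$ is an independent uniform unit vector in $e^\perp$. In particular the chain almost surely never hits $x_*$.

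A standardized sum of $m$ independent copies of a variable with finite fourth moment is within $O(m^{-1/2})$ of $N(0,1)$ in $W_2$ \citep{rio}. So there is a standard normal $\zeta$, a function of $\Lambda$, with $\|m-\Lambda-\sqrt{2m}\,\zeta\|_{L^2}\le C$. We have
\[
\rho=\frac{m-2}\Lambda\cdot\frac{\Lambda+\Lambda'}d,\qquad\frac m\Lambda=1+\frac{m-\Lambda}m+\frac{(m-\Lambda)^2}{m\Lambda}.
\]
Chi-squared moments and $d^{-1/2}\le1/m$ then give $\|\rho-1-\sqrt{2/m}\,\zeta\|_{L^2}\le C/m$.

Let $\omega$, independent of the above, be $d-1$ times the exit time of a standard Brownian motion from the unit ball of $\R^{d-1}$. It has mean $1$ and variance $2/(d+1)$. Define
\[
u=\frac{\delta^2b(1/\chi-b)}{2(d-1)}\,\omega=\delta b\,\omega\,\frac{d\rho-(m-2)b}{d-1},\qquad R=u-\delta b-\sqrt{2m}\,\zeta,\qquad R'=\sqrt{2u}-\sqrt{2m}.
\]
The preceding estimate gives $\|u/(\delta b)-1-\sqrt{2/m}\,\zeta\|_{L^2}\le C/m$. Also $\delta b\le2m$, $\|\delta b-m\|_{L^2}\le C\sqrt m$, and $b$ is independent of $\zeta$. It follows that
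\begin{equation}\label{eq:R}
\E R^2\le C,\qquad\E(u-m)^2\le Cm,\qquad\E R'^2\le C,\qquad|\E R|=\delta\,\frac{\frac12+(m-2)\E b^2}{d-1}\le\frac{Cm^2}d .
\end{equation}

\medskip\noindent\emph{Step 2: embedding in a diffusion.}
Let $Y$ be the stationary solution of \eqref{eq:sde} with $T=1$. Set $S_0=0$, and draw $(\zeta_0,\chi_0,b_0)$ as in Step 1, independently of $Y$. Suppose that $S_k$, $X_k$ and $(\zeta_k,\chi_k,b_k)$ have been defined, and write $\nabla U(X_k)=r_ke_k$. Let $\tau_k$ be the first time $s$ at which the projection of $\sqrt2\{W(S_k+s)-W(S_k)\}$ on $e_k^\perp$ has length $\delta\sqrt{b_k(1/\chi_k-b_k)}/r_k$. Let $\Theta_k$ be its direction at that time. Define $X_{k+1}$ by \eqref{eq:step}, and set
\[
S_{k+1}=S_k+\tau_k,\qquad\zeta_{k+1}=e_k^\top\{W(S_{k+1})-W(S_k)\}/\sqrt{\tau_k}.
\]
Finally, draw $(\chi_{k+1},b_{k+1})$ from the law of $(\chi,b)$ given $\zeta=\zeta_{k+1}$, using independent auxiliary randomness. Thus the Brownian increment along the gradient during one iteration sets the learning rate of the next.

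The $S_k$ are stopping times once the auxiliary randomness is included in the initial $\sigma$-field. By Brownian scaling, $\tau_k=u_k/r_k^2$, where $u_k$ is built as in Step 1 from $(\chi_k,b_k)$ and a copy $\omega_k$ of $\omega$. Given the past at time $S_k$, the variables $\omega_k$, $\Theta_k$ and $\zeta_{k+1}$ are independent, $\Theta_k$ is uniform and $\zeta_{k+1}\sim N(0,1)$. Let $\sG_k$ be generated by $(\zeta_j,\chi_j,b_j,\omega_j,\Theta_j)_{j<k}$. Then $X_k$ is $\sG_k$-measurable, while $(\zeta_k,\chi_k,b_k,\omega_k)$ is independent of $\sG_k$ and distributed as in Step 1. Hence $(X_k)$ has the law of the chain \eqref{eq:gd}.

Put $p_k=e_k/r_k$ and $D_k=X_k-Y(S_k)$. The step and the Brownian increment have the same component in $e_k^\perp$, so
\begin{equation}\label{eq:D2}
D_{k+1}=D_k-\tau_k\{\nabla U(X_k)-\nabla U(Y(S_k))\}+\eta_k+\xi_k ,
\end{equation}
where
\[
\eta_k=p_k\big(u_k-\delta b_k-\sqrt{2u_k}\,\zeta_{k+1}\big),\qquad\xi_k=\int_{S_k}^{S_{k+1}}\{\nabla U(Y(s))-\nabla U(Y(S_k))\}\,ds .
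\]

\medskip\noindent\emph{Step 3: the chain stays in $\sK$.}
Let $\sA_k\in\sG_k$ be the event that $\rho_j$, $\omega_j$ and $2b_j$ lie in $[1/2,2]$ for all $j<k$. Chi-squared tail bounds, with L\'evy's maximal inequality for $\omega_j$, give $\Pr(\sA_k^c)\le Cke^{-m/C}$. By \eqref{eq:step} and Taylor's formula,
\[
U(X_{j+1})-U(X_j)=\delta b_j\big(h_j\,d\rho_j/r_j^2-1\big)\qquad\text{for some }h_j\in[1,\kappa].
\]
Recall that $2U\le\|\nabla U\|^2\le2\kappa U$. Suppose that $X_j\in\sK$ and $\rho_j\in[1/2,2]$. Then this increment is at most $Cm\le d/(8\kappa)$ in absolute value. It is nonnegative if $U(X_j)\le d/(4\kappa)$, and nonpositive if $U(X_j)\ge\kappa d$. Hence $X_{j+1}\in\sK$. On $\sA_k$ we therefore have $X_0,\dots,X_k\in\sK$ and
\begin{equation}\label{eq:good}
r_j\asymp\sqrt d\quad(j\le k),\qquad u_j\asymp m,\quad\tau_j\asymp m/d,\quad\|X_{j+1}-X_j\|^2\le Cm\quad(j<k).
\end{equation}

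Choose $n_0=\lceil C_1\ell d/m\rceil$, with $C_1$ so large that $S_{n_0}\ge\ell$ on $\sA_{n_0}$ and $t_*:=n_0\E u/G^2\ge\ell$. For $n$ in the stated range with $C_\kappa$ large, $n\ge2n_0$ and $\Pr(X_{n-2n_0}\notin\sK)\le1/d$. By the Markov property and convexity of $\mathsf W$, it suffices to treat $n=2n_0$. Write $\sA=\sA_n$. Then $\Pr(\sA^c)\le1/d$ and $n\ell\le Cd$. On $\sA$, both $S_n$ and $\hat S=S_{n_0}+t_*$ are at most a deterministic time $t=C\ell$.

\medskip\noindent\emph{Step 4: the errors $\eta_k$.}
We have $\eta_j=p_j\{R_j-R_j'\zeta_{j+1}+\sqrt{2m}(\zeta_j-\zeta_{j+1})\}$. Summation by parts gives
\[
\sum_{j<k}\eta_j=\sum_{j<k}p_jR_j-\sum_{j<k}p_jR_j'\zeta_{j+1}+\sqrt{2m}\sum_{j=1}^{k-1}(p_j-p_{j-1})\zeta_j+\sqrt{2m}\,(p_0\zeta_0-p_{k-1}\zeta_k).
\]
On $\sA$ we may multiply the $j$th term of each sum by $\one_{\sA_j}$. After centering $R_j$, the three sums are then martingales. By \eqref{eq:good}, on $\sA_j$,
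\[
\|p_j\|\le\frac C{\sqrt d},\qquad\|p_j-p_{j-1}\|=\frac{\|\nabla U(X_j)-\nabla U(X_{j-1})\|}{r_jr_{j-1}}\le\frac{C\sqrt m}d .
\]
Doob's inequality, \eqref{eq:R} and $\E\max_{k\le n}|\zeta_k|\le C\sqrt\ell$ give
\begin{equation}\label{eq:sumeta}
\E\Big[\one_\sA\max_{k\le n}\Big\|\sum_{j<k}\eta_j\Big\|\Big]\le C\Big(\frac{nm^2}{d^{3/2}}+\sqrt{\frac nd}+\frac{m\sqrt n}d+\sqrt{\frac{m\ell}d}\Big)\le C\ell\psi .
\end{equation}

\medskip\noindent\emph{Step 5: the errors $\xi_k$.}
The times $S_k$ depend on $Y$, so we bound all their possible values at once. For a sequence $\mathbf s=(s_0\le\dots\le s_k)$, put
\[
I(\mathbf s)=\sum_{j<k}\int_{s_j}^{s_{j+1}}\{\nabla U(Y(s))-\nabla U(Y(s_j))\}\,ds .
\]
Let $\mathcal S$ be the set of such sequences in $[0,t]\cap d^{-9}\mathbb Z$ with $k\le n$ and gaps at most $Cm/d$. Then $\log|\mathcal S|\le Cn\ell\le Cd$. By Lemma \ref{lem:lz}(i), for every $\mathbf s\in\mathcal S$ and unit vector $z$, the variable $z^\top I(\mathbf s)$ is sub-Gaussian with variance proxy $Cn(m/d)^3\le C\ell m^2/d^2$. Taking the maximum over $\mathcal S$ and over a $1/2$-net of the unit sphere with at most $5^d$ points, we get
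\[
\E\max_{\mathbf s\in\mathcal S}\|I(\mathbf s)\|\le Cm\sqrt{\ell/d}.
\]
On $\sA$, rounding $(S_0,\dots,S_k)$ down to the grid gives an element of $\mathcal S$. Let $H$ be the $1/3$-H\"older seminorm of $\nabla U(Y(\cdot))$ on $[0,t]$. The rounding changes each integral by at most $CHd^{-3}$. Lemma \ref{lem:lz}(ii), applied to each coordinate, gives $\E H\le C\sqrt d\,\ell^{1/6}$. The total rounding error thus has mean at most $C/d$, and
\begin{equation}\label{eq:sumxi}
\E\Big[\one_\sA\max_{k\le n}\Big\|\sum_{j<k}\xi_j\Big\|\Big]\le C\ell\psi .
\end{equation}

\medskip\noindent\emph{Step 6: the chain follows the diffusion.}
Let $\Sigma_k=\sum_{j<k}(\eta_j+\xi_j)$. On $\sA$ we have $\kappa\tau_k\le1$, so \eqref{eq:D2} implies
\[
\|D_{k+1}-\Sigma_{k+1}\|\le(1-\tau_k)\|D_k-\Sigma_k\|+\kappa\tau_k\|\Sigma_k\| .
\]
By induction, $\|D_k\|\le e^{-S_k}\|D_0\|+(1+\kappa)\max_{j\le n}\|\Sigma_j\|$. Now $\E\|D_0\|\le C\sqrt d$, and $e^{-S_{n_0}}\le1/d$ on $\sA$. By \eqref{eq:sumeta} and \eqref{eq:sumxi}, $\Gamma=\max_{n_0\le k\le n}\|D_k\|$ satisfies
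\begin{equation}\label{eq:Gamma}
\E[\one_\sA\Gamma]\le C\ell\psi .
\end{equation}

\medskip\noindent\emph{Step 7: removing the random time.}
Since $S_n$ depends on $Y$, the law of $Y(S_n)$ need not be $\pi$. We compare $S_n$ with $\hat S$:
\[
S_n-\hat S=G^{-2}\sum_{k=n_0}^{n-1}(u_k-\E u)+\sum_{k=n_0}^{n-1}u_k(r_k^{-2}-G^{-2}).
\]
On $\sA$, for $n_0\le k\le n$, we have $|r_k-G|\le\kappa\Gamma+\sup_{s\le t}\big|\|\nabla U(Y(s))\|-G\big|$. The supremum has mean at most $C\sqrt\ell$, by Lemmas \ref{lem:mom}(ii) and \ref{lem:lz}(ii). Using \eqref{eq:R}, \eqref{eq:good}, \eqref{eq:Gamma} and $G\asymp\sqrt d$, we obtain
\[
\E\big[\one_\sA|S_n-\hat S|\big]\le C\frac{\sqrt{nm}}d+C\frac{nm\sqrt\ell}{d^{3/2}}\le C\frac{\ell^{3/2}}{\sqrt d}.
\]
Fix $f$ with $|f(x)-f(y)|\le\min\{1,\|x-y\|\}$. Lemma \ref{lem:lz}(ii) and H\"older's inequality give
\begin{equation}\label{eq:time}
\E\big[\one_\sA|f(Y(S_n))-f(Y(\hat S))|\big]\le C\ell^{1/6}\big(\ell^{3/2}/\sqrt d\big)^{1/3}\le C\ell\psi .
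\end{equation}
By synchronous coupling, the diffusion started at $y$ is within $e^{-t_*}(\|y\|+\sqrt d)$ of $\pi$ in $\mathsf W$ after time $t_*$. On $\sA$, $\|Y(S_{n_0})\|\le C\sqrt d+\Gamma$. The strong Markov property at $S_{n_0}$ and $t_*\ge\ell$ therefore give
\[
\Big|\E f(Y(\hat S))-\int f\,d\pi\Big|\le\Pr(\sA^c)+C/\sqrt d .
\]
Together with \eqref{eq:Gamma} and \eqref{eq:time}, this shows that $|\E f(X_n)-\int f\,d\pi|\le C\ell\psi$, with $C$ independent of $f$. Kantorovich duality concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:half}}
\begin{proof}
Formula \eqref{eq:step} still holds, with $b\in(0,1]$ independent of $\rho$, $\E b=m_1/m$ and $\var(b)=O(1/m)$. Since $\nabla U(x)=x$, the variable $y_k=(\|X_k\|^2-d)/\sqrt{2d}$ is a Markov chain, whose increment from $y$ is
\[
\frac{4(m-2)b}{\sqrt{2d}}\cdot\frac{\rho-1-y\sqrt{2/d}}{1+y\sqrt{2/d}} .
\]
We have $\E\rho=1-2/d$, $\var(\rho)\sim2/m$ and $\E(\rho-1)^4=O(m^{-2})$. Uniformly for $y$ in compact sets, the increment thus has mean $(m/d)\{-4py+o(1)\}$, second moment $(m/d)\{16p^2+o(1)\}$ and fourth moment $o(m/d)$. These are the conditions of the diffusion approximation theorem \citep[Section 11.2]{stroock}, so $y_{\lfloor td/m\rfloor}$ converges weakly to the solution of $dy=-4py\,dt+4p\,dW$ with $y(0)\sim N(0,1)$. This solution has the stated law at time $t$. The last claim follows because $\sqrt2(\|X_n\|-\sqrt d)$ is a Lipschitz function of $X_n$ with the same limit, while under $\pi$ its limit is $N(0,1)$.
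\end{proof}

\section{Technical results}\label{app:b}

\begin{lemma}[Tempered targets]\label{lem:mom}
Under Assumption \ref{as:1}, let $T,T'>0$ and $Y\sim\pi_T$. Then:
\begin{itemize}
\item[(i)] $\lambda Td\le G(T)^2\le LTd$, $\ \E[(Y-x_*)^\top\nabla U(Y)]=Td\ $ and $\ \E\|Y-x_*\|^2\le Td/\lambda$;
\item[(ii)] $\E\{\|\nabla U(Y)\|-G(T)\}^2\le2LT$;
\item[(iii)] $\lambda W_2^2(\pi_T,\pi_{T'})\le d(\sqrt T-\sqrt{T'})^2\ $ and $\ |G(T)^2-G(T')^2|\le Ld\,|T-T'|$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Integration by parts gives $G(T)^2=T\,\E\,\mathrm{tr}\,\nabla^2U(Y)$ and the identity in the statement. The bounds follow from Assumption \ref{as:1} and \eqref{eq:coco}.

(ii) The Brascamp--Lieb inequality states that $\var\{f(Y)\}\le T\,\E[\nabla f^\top(\nabla^2U)^{-1}\nabla f(Y)]$. For $f=\|\nabla U\|$ it gives $\var\{f(Y)\}\le LT$. With $G=G(T)$, it follows that $\E\{f(Y)-G\}^2=2G\{G-\E f(Y)\}\le2\var\{f(Y)\}\le2LT$.

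(iii) Drive stationary solutions $Y,Y'$ of \eqref{eq:sde}, at temperatures $T$ and $T'$, with the same Brownian motion. Let $\phi(s)$ be the mean of $(Y-Y')^\top\{\nabla U(Y)-\nabla U(Y')\}$ at time $s$. It\^o's formula gives
\[
\frac{d}{ds}\E\|Y(s)-Y'(s)\|^2=-2\phi(s)+2d(\sqrt T-\sqrt{T'})^2 .
\]
As the expectation is nonnegative, $\inf_s\phi(s)\le d(\sqrt T-\sqrt{T'})^2$. By \eqref{eq:coco}, $\phi(s)$ dominates both $\lambda W_2^2(\pi_T,\pi_{T'})$ and $\{G(T)-G(T')\}^2/L$. It remains to use $G(T)+G(T')\le\sqrt{Ld}(\sqrt T+\sqrt{T'})$.
\end{proof}

\begin{lemma}[Lipschitz functions of the diffusion]\label{lem:lz}
Let $Y$ be the stationary solution of \eqref{eq:sde} and let $f:\R^d\to\R$ be $1$-Lipschitz.
\begin{itemize}
\item[(i)] For deterministic $0\le s_0\le\dots\le s_k$ and $c_0,\dots,c_{k-1}\in\R$, set
\[
I=\sum_jc_j\int_{s_j}^{s_{j+1}}\{f(Y(s))-f(Y(s_j))\}\,ds,\qquad\sigma^2=\frac{2T}3\sum_jc_j^2(s_{j+1}-s_j)^3 .
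\]
Then $\E e^{zI}\le e^{z^2\sigma^2/2}$ for all $z\in\R$, and $\E I^2\le\sigma^2$.
\item[(ii)] The $1/3$-H\"older seminorm $H$ of $f(Y(\cdot))$ on $[0,t]$ satisfies $\E H^2\le CTt^{1/3}$, for a universal $C$. In particular, $\E\sup_{s\le t}\{f(Y(s))-f(Y(0))\}^2\le CTt$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the forward--backward decomposition of \citet{lyons}. By mollification and Fatou's lemma, we may assume that $f$ is smooth with bounded second derivatives. Fix a horizon $t$, with $t\ge s_k$ in (i). The reversed process $Y(t-\cdot)$ has the same law as $Y$ on $[0,t]$. Apply It\^o's formula to both processes and subtract. The drift terms cancel, leaving
\[
f(Y(s'))-f(Y(s))=\tfrac12(M_{s'}-M_s)-\tfrac12(\bar M_{t-s}-\bar M_{t-s'}),\qquad0\le s\le s'\le t .
\]
Here $M$ and $\bar M$ are continuous martingales, each in its own filtration, whose quadratic variations grow at rate at most $2T$.

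By Fubini's theorem, $I$ is the average of two stochastic integrals, against $M$ and $-\bar M$. Their integrands are $c_j(s_{j+1}-s)$ on $[s_j,s_{j+1}]$ and its time reversal. Each integral has quadratic variation at most $\sigma^2$, so (i) follows from the exponential martingale inequality and convexity. For (ii), each martingale is a standard Brownian motion composed with a $2T$-Lipschitz time change. The claim follows from Brownian scaling, since the $1/3$-H\"older seminorm of Brownian motion on $[0,1]$ is square integrable.
\end{proof}

\end{document}
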